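# A sharper inequality for polymatroid functions and its extremal cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an integer-valued polymatroid function on an $n$-element set and let $t\ge1$ be an integer. Let $\alpha$ count the maximal sets with $f<t$, and let $\beta$ count the minimal sets with $f\ge t$. Write $\chi(a,b)$ for the positive root $s$ of $a^{-1/s}+b^{-1/s}=1$. Boros, Elbassioni, Gurvich and Khachiyan proved that $\alpha\le t^{\chi(n,n\beta)}$ if $\beta\ge2$. Under the same assumption we prove that $\alpha\le e^2t^{\chi(1+\rho,\,1+\beta/\rho)}$, where $\rho=\min\{n-1,\sqrt\beta\}$. This exponent is always smaller. We also prove that $\alpha\le e(1+\sqrt\beta)^{\log t}$, regardless of $n$. For all integers $k\ge1$ and $l\ge l_0$, where $l_0$ is an absolute constant, we show that the maximum of $\alpha$ subject to $t\le2^k$ and $\beta\le k\binom l2$ is exactly $l^k$.

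The upper bounds remain true for an arbitrary hypergraph with $\beta$ hyperedges, all satisfying $f\ge t$, when $\alpha$ counts its maximal independent sets with $f<t$. For this more general problem with $\beta\le n^\sigma$, our exponent is asymptotically optimal whenever the constant $\sigma>0$ is at most $2$ or is an integer, and $n,t\to\infty$ with $\log t=n^{o(1)}$.

*Key words:* polymatroid function, submodular function, maximal independent set, dual-bounded hypergraph, independence polynomial.

# 1 Introduction

## 1.1 Main results

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb Z_+$ is *polymatroid* if it is non-decreasing and submodular and vanishes on the empty set. For an integer $t\ge1$, let $\mathcal A_t(f)$ be the family of maximal sets with $f<t$, and $\mathcal B_t(f)$ the family of minimal sets with $f\ge t$. For a hypergraph $\mathcal H\subseteq2^V$, let $\mathcal I(\mathcal H)$ be the family of maximal sets containing no hyperedge.

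Following Boros, Elbassioni, Gurvich and Khachiyan [4], we call $(f,t)$ a *polymatroid separator* for $\mathcal H$ if $f\ge t$ on $\mathcal H$. The separator is *exact* if $\mathcal H=\mathcal B_t(f)$. We write
$$\alpha=|\mathcal A_t(f)\cap\mathcal I(\mathcal H)|,\qquad \beta=|\mathcal H|.$$
For an exact separator these numbers are $|\mathcal A_t(f)|$ and $|\mathcal B_t(f)|$. The symbol $\log$ denotes the binary logarithm.

For $a,b>1$, let $\chi(a,b)$ be the unique $s>0$ with $a^{-1/s}+b^{-1/s}=1$. It increases strictly in each argument, and $\chi(a,a)=\log a$. In this notation, Theorems 1 and 2 of [4] say that for $\beta\ge2$,
$$\alpha\le t^{\chi(n,\,n\beta)}\le(n\beta)^{\log t}.\tag{1}$$

**Theorem 1** *Let $1<a\le b$ be real numbers with $(a-1)(b-1)\ge1$. Every polymatroid separator satisfies*
$$\alpha\le t^{\chi(a,b)}\Big(1+\frac1a\Big)^n\Big(1+\frac1{(a-1)(b-1)}\Big)^{\beta}.\tag{2}$$
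*If $a=b$, the factor $(1+1/a)^n$ can be omitted.*

To compare this with (1), let $n,\beta\ge2$ and $\rho=\min\{n-1,\sqrt\beta\}$. The choice $a=1+\rho$, $b=1+\beta/\rho$ gives
$$\alpha\le e^2\,t^{\chi(1+\rho,\;1+\beta/\rho)}.\tag{3}$$
Since $1+\rho\le n$ and $1+\beta/\rho<n\beta$, the exponent in (3) is always smaller than the one in (1).

The case $a=b$ gives bounds in which $n$ does not occur. With $a=1+\sqrt\beta$ and with $a=1+\sqrt{2\beta/\log t}$ we obtain, respectively,
$$\alpha\le e\,(1+\sqrt\beta)^{\log t}\qquad\text{if }\beta\ge1,\tag{4}$$
$$\alpha\le\Big(\sqrt e+\sqrt{2e\beta/\log t}\Big)^{\log t}\qquad\text{if }2\beta\ge\log t>0.\tag{5}$$

The lower bound in [4] comes from the graph $k\times K_l$, the disjoint union of $k$ cliques on $l$ vertices. It has an exact separator with $t=2^k$, $\beta=k\binom l2$ and $\alpha=l^k$. For $l=2^k$ this reaches about $0.551$ times the exponent in (1). Our second result closes this gap: for large $l$, the example is exactly extremal.

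**Theorem 2** *There is an absolute constant $l_0$ with the following property. If $l\ge l_0$ is an integer and $k>0$ is real, then every polymatroid separator with $t\le2^k$ and $\beta\le k\binom l2$ satisfies*
$$\alpha\le l^k.$$
*For every positive integer $k$, equality is attained by an exact separator.*

Some lower bound on $l$ is necessary. The uniform matroid of rank $4$ on five elements has $t=4$, $\beta=5$ and $\alpha=10$, so the inequality fails for $l=3$, $k=2$. We do not compute $l_0$.

We next consider hypergraphs with at most $n^\sigma$ hyperedges. Let $A(n,\beta,t)$ be the maximum of $\alpha$ over all separators with at most $n$ vertices, at most $\beta$ hyperedges and threshold at most $t$. Let $A_0(n,\beta,t)$ be the same maximum over exact separators. Put
$$\gamma(\sigma)=\begin{cases}\sigma/2,&0<\sigma\le2,\\ \chi(2,2^{\sigma-1}),&\sigma\ge2.\end{cases}$$

**Theorem 3** *(i) If $\sigma>0$, $n\ge2$ and $n^\sigma\ge4$, then*
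$$A_0(n,n^\sigma,t)\le A(n,n^\sigma,t)\le e^5\,n^{\gamma(\sigma)\log t}.$$

*(ii) Fix $\sigma\in(0,2]\cup\{3,4,5,\dots\}$, and let $n,t\to\infty$ with $\log t=n^{o(1)}$. Then*
$$A(n,n^\sigma,t)=n^{(\gamma(\sigma)+o(1))\log t}.$$
*If $\sigma\le2$, the same holds for $A_0$.*

Inequality (1) gives the coefficient $\gamma(\sigma+2)$ in place of $\gamma(\sigma)$. The first few values are as follows.

| $\sigma$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| coefficient given by (1) | 1.440 | 1.813 | 2.151 | 2.465 |
| optimal coefficient for $A$ | 0.500 | 1.000 | 1.440 | 1.813 |

We do not determine the optimal coefficient for $A_0$ when $\sigma>2$, or for $A$ when $\sigma>2$ is not an integer.

## 1.2 Systems of polymatroid inequalities

Let $\mathcal B$ be the family of minimal solutions of a system of polymatroid inequalities $f_i(X)\ge t_i$, $i=1,\dots,m$, and let $\mathcal H\subseteq\mathcal B$. Each pair $(f_i,t_i)$ is a separator for $\mathcal H$. A member of $\mathcal I(\mathcal B)\cap\mathcal I(\mathcal H)$ violates one of the inequalities, so it lies in some $\mathcal A_{t_i}(f_i)\cap\mathcal I(\mathcal H)$. Our upper bounds therefore pass to systems at the cost of a factor $m$. For example, (4) gives the following.

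**Corollary 1** *If $\emptyset\ne\mathcal H\subseteq\mathcal B$ and $t=\max_it_i$, then*
$$|\mathcal I(\mathcal B)\cap\mathcal I(\mathcal H)|\le e\,m\,\big(1+\sqrt{|\mathcal H|}\big)^{\log t}.$$

The left-hand side controls the number of dualization calls needed to find one more minimal solution; see [4, Section 1.2].

## 1.3 Saturated sets, deletion and contraction

It is convenient to work with the amount by which $f$ falls short of $t$. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$.

A *triple* $(V,g,\mathcal H)$ consists of a finite set $V$, a non-increasing supermodular function $g:2^V\to\mathbb R_+$, and a hypergraph $\mathcal H$ on which $g$ vanishes. A set $I\subseteq V$ is *saturated* if $g(I)\ge1$ and, for each $v\in V\setminus I$, some $H\in\mathcal H$ satisfies $H\setminus I=\{v\}$. Supermodularity gives
$$g(H-v)\le g(\emptyset)-g(\{v\})\qquad\text{for }v\in H\in\mathcal H.\tag{6}$$

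If a real function $g$ is non-increasing and supermodular, then so is $\max\{g,0\}$. Indeed, the inequality for two sets is inherited from $g$ when $g$ is positive on both, and follows from monotonicity otherwise.

Hence a separator $(f,t)$ for $\mathcal H$ defines a triple with $g=\max\{t-f,0\}$ and $g(\emptyset)=t$. Its saturated sets are exactly the members of $\mathcal A_t(f)\cap\mathcal I(\mathcal H)$. Conversely, a triple with integer-valued $g$ and $g(\emptyset)\ge1$ arises from the separator $f=g(\emptyset)-g$, $t=g(\emptyset)$.

Let $d(Y)$ be the number of hyperedges that meet $Y$, and let $d(v)=d(\{v\})$. The next lemma describes the effect of contracting $X$ and deleting $Y$.

**Lemma 1** *Let $X,Y\subseteq V$ be disjoint. Put $V'=V\setminus(X\cup Y)$, $g'(Z)=g(Z\cup X)$ and $\mathcal H'=\{H\setminus X: H\in\mathcal H,\ H\cap Y=\emptyset\}$. Then $(V',g',\mathcal H')$ is a triple with $g'(\emptyset)=g(X)$ and $|\mathcal H'|\le|\mathcal H|-d(Y)$. If a saturated set $I$ contains $X$ and avoids $Y$, then $I\setminus X$ is saturated in this triple.*

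Consider the saturated sets that avoid a vertex $v$. If $d(v)$ is large, deleting $v$ removes many hyperedges. If $d(v)$ is small, each of these sets contains one of a few sets $H-v$, to which (6) applies. Balancing the two cases gives the following bound.

**Lemma 2** *Let $s,\mu>0$ and $\nu\ge0$ satisfy*
$$y^s\le\nu+\frac{\mu}{\mu+(1-y)^s}\qquad\text{for all }y\in[0,1].\tag{7}$$
*Then every triple has at most $g(\emptyset)^s(1+\nu)^{|V|}(1+\mu)^{|\mathcal H|}$ saturated sets.*

For the exact result we show that a smallest counterexample contains an almost isolated near-clique, and then estimate the effect of each of its defects.

**Lemma 3** *Let $l$ be a sufficiently large integer, let $\mu=l^{-2}$, and define $s$ by $2^s\exp\big(\mu\binom l2\big)=l$. Then every triple has at most $g(\emptyset)^se^{\mu|\mathcal H|}$ saturated sets.*

Sections 2 and 3 contain the constructions. The three lemmas and the upper bounds are proved in Section 4. Section 5 extends Theorem 1 to integral boxes.

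## 1.4 Related work

Inequality (1) also appears in [5], and it is extended to products of lattices in [6]. We know of no later improvement for general polymatroid functions. Its proof constructs a binary tree of maximal independent sets by repeatedly separating those that contain $v$ from those that contain $H-v$. We take this split, and the accompanying use of submodularity in (6), from [4]. Our gain comes from also counting the vertices and hyperedges removed at each step. Weighted inductions of this general kind are familiar from the measure-and-conquer method [7].

The paper [5] gives examples that attain the exponent of (1) up to a factor $1-o(1)$. This is consistent with our results: by Theorem 3(i), such examples must have $\log\beta/\log n\to\infty$.

For graphs, Balas and Yu [2] and Alekseev [1] bounded the number of maximal independent sets in terms of induced matchings. Moon and Moser [11] showed that disjoint unions of small cliques are extremal when only the number of vertices is given. Our use of neighbourhoods in Lemma 3 is modelled on Wood's proof [14] of their theorem.

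The lower bound for integers $\sigma\ge3$ combines two known tools. The first is Shearer's independence polynomial [13]. Its log-submodularity is in Scott and Sokal [12]; see also [9]. He, Li, Sun and Zhang [10] realized its truncation as the relative dimension of an intersection of subspaces, which suggested its use here. The second tool is the construction of Gowers and Janzer [8] with prescribed inner products, which we use in an integer form in the style of Behrend [3]. We prove the versions that we need.

# 2 Some polymatroid separators

## 2.1 Products of uniform matroids

The *product* of triples $(V_i,g_i,\mathcal H_i)$ on disjoint sets is given by
$$V=\bigcup_iV_i,\qquad g(X)=\prod_ig_i(X\cap V_i),\qquad\mathcal H=\bigcup_i\mathcal H_i.$$
For $v\notin X$, the difference $g(X)-g(X+v)$ is a product of non-negative non-increasing functions of $X$. So $g$ is non-increasing and supermodular, and the product is a triple. A union of saturated sets, one from each factor, is saturated.

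Let $2\le j\le l$. On a set of $l$ points, take $g(X)=\max\{j-|X|,0\}$ and let $\mathcal H$ consist of all $j$-element subsets. The product of $k$ copies gives an exact separator with
$$n=kl,\qquad t=j^k,\qquad\beta=k\binom lj,\qquad\alpha=\binom l{j-1}^k.\tag{8}$$
For $j=2$ this is the separator of $k\times K_l$ in [4, Lemma 3].

## 2.2 Separators for induced stars

Let $G$ be a graph on $V$, let $N(v)$ be the neighbourhood of $v$, and let $0<p<1$. We call the independent sets of $G$ *stable*, to distinguish them from those of $\mathcal H$. Put
$$Z(X)=\sum_{F\subseteq X,\ F\text{ stable}}(-p)^{|F|}.$$
For $v\notin X$ we have
$$Z(X+v)=Z(X)-pZ(X\setminus N(v)).\tag{9}$$
Call $X$ *good* if $Z(Y)>0$ for all $Y\subseteq X$. Let $g_0(X)=Z(X)$ if $X$ is good, and $g_0(X)=0$ otherwise.

**Lemma 4** *The function $g_0$ is non-increasing and supermodular.*

**Proof.** We first show, by induction on $|X|$, that for good $X$, all $Y\subseteq X$ and all $U\subseteq V$,
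$$\frac{Z(X)}{Z(X\setminus U)}\le\frac{Z(Y)}{Z(Y\setminus U)}.\tag{10}$$
This is trivial if $U\cap X=\emptyset$, so let $u\in U\cap X$. By (9) and the induction hypothesis for $X-u$, $Y-u$ and $N(u)$,
$$\frac{Z(X)}{Z(X-u)}\le1-p\,\frac{Z((Y-u)\setminus N(u))}{Z(Y-u)}\le\frac{Z(Y)}{Z(Y-u)}.$$
The last step is an equality if $u\in Y$, and its right-hand side is $1$ otherwise. Multiplying by (10) for $X-u$, $Y-u$ and $U$ completes the induction.

Suppose that $X$ is good, $v\notin X$ and $Z(X+v)>0$. By (9), and by (10) with $U=N(v)$, we have $Z(Y+v)>0$ for every $Y\subseteq X$. So $X+v$ is good. It follows that for all $X$ and all $v\notin X$,
$$g_0(X)-g_0(X+v)=\min\{g_0(X),\ p\,g_0(X\setminus N(v))\},$$
both sides being zero if $X$ is not good. The right-hand side is non-negative, so $g_0$ is non-increasing. The right-hand side is then itself non-increasing in $X$, which proves supermodularity. $\square$

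We now round $g_0$ to an integer-valued function. Let $\sigma\ge2$ be an integer, and put $p=1-2^{-1/\gamma(\sigma)}$, so that $p=(1-p)^{\sigma-1}$. For a positive integer $m$, let
$$D=\lceil m/p\rceil,\qquad T=\big\lceil(D+2)^2(1-p)^{-m}\big\rceil.\tag{11}$$

**Lemma 5** *Suppose that the vertices of $G$ are covered by $m$ cliques. Let $\mathcal H$ consist of the vertex sets of all induced stars of $G$ with $\sigma-1$ leaves. Then there is a triple $(V,g,\mathcal H)$ such that $g$ is integer-valued, $g(\emptyset)=T$, and $g(I)\ge1$ for every stable set $I$.*

**Proof.** For $H\in\mathcal H$ we have $Z(H)=(1-p)^{\sigma-1}-p=0$, so $g_0(H)=0$. A stable set $I$ is good, and $g_0(I)=(1-p)^{|I|}\ge(1-p)^m$. A clique of size $j$ has $Z=1-jp$, so a good set has fewer than $1/p$ vertices in each clique. Hence $g_0(X)=0$ whenever $|X|\ge D$.

Let $\psi(j)=(\max\{D+1-j,0\})^2$, which is convex and non-increasing, and put
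$$g_1(X)=\lfloor Tg_0(X)\rfloor+\psi(|X|).$$
This function is non-increasing. To prove that it is supermodular, it suffices to check that
$$g_1(X)+g_1(X+u+v)-g_1(X+u)-g_1(X+v)\ge0$$
for distinct $u,v\notin X$. If $|X|<D$, then $\psi$ contributes $2$ and the rounded terms contribute at least $-2$, by Lemma 4. If $|X|\ge D$, the rounded terms vanish and $\psi$ contributes at least $0$.

Now let $g=\max\{g_1-\psi(0),0\}$. It is non-increasing and supermodular, it vanishes on $\mathcal H$, and $g(\emptyset)=T$. For stable $I$ we have $g(I)\ge(D+2)^2-(D+1)^2\ge1$. $\square$

# 3 Lower bounds for $\alpha$

## 3.1 A graph example

Formula (8) with $j=2$ gives the case of equality in Theorem 2.

Now let $0<\sigma\le2$, and let $n,t$ be as in Theorem 3(ii). Take $j=2$, $k=\lfloor\log t\rfloor$ and $l=\lfloor n^{\sigma/2}/k\rfloor=n^{\sigma/2-o(1)}$. Then $kl\le n$ and $k\binom l2\le n^\sigma$, so
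$$A_0(n,n^\sigma,t)\ge l^k=n^{(\sigma/2-o(1))\log t}.$$
This proves the lower bound of Theorem 3(ii) for $\sigma\le2$.

## 3.2 A hypergraph example

For an integer $\sigma\ge3$, formula (8) with $j=\sigma$ gives only the coefficient $(\sigma-1)/\log\sigma$. For $\sigma=3$ this is about $1.262$, whereas $\gamma(3)\approx1.440$. To reach $\gamma(\sigma)$ we apply Lemma 5 to the following variant of the graphs in [8].

**Lemma 6** *Fix integers $2\le\sigma\le m$. For every sufficiently large $L$ there is a graph on at most $L$ vertices, covered by $m$ cliques, that has at least $L^{m-\sigma+1}$ stable sets $I$ with the following property: every vertex outside $I$ has at least $\sigma-1$ neighbours in $I$.*

**Proof.** Let $r=m-\sigma+2$ and $w=2r^2+1$. Let $M$ be the largest integer with $m(rm^rM)^w\le L$. For a tuple $c=(c_0,\dots,c_{r-1})$ of vectors in $\{1,\dots,M\}^w$, put
$$x_j(c)=\sum_{i=0}^{r-1}j^ic_i,\qquad j=1,\dots,m.$$
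Since $r\le m$, these vectors determine $c$. By polynomial interpolation, each of them is a linear combination of any $r$ of them.

Every inner product $\langle c_i,c_{i'}\rangle$ lies in $\{1,\dots,wM^2\}$. So there is a set $C$ of tuples with a common Gram matrix such that
$$|C|\ge\frac{M^{wr}}{(wM^2)^{r^2}}=w^{-r^2}M^{w(r-1)+1}.$$
Since $M^w=\Theta(L)$, we have $|C|\ge L^{r-1}$ for large $L$. The numbers $\Gamma_{ij}=\langle x_i(c),x_j(c)\rangle$ do not depend on $c\in C$.

The vertices of the graph are the pairs $(j,x_j(c))$ with $1\le j\le m$ and $c\in C$. There are at most $L$ of them. Distinct vertices $(i,x)$ and $(j,x')$ are adjacent if $i=j$ or $\langle x,x'\rangle\ne\Gamma_{ij}$. The graph is covered by $m$ cliques. The sets $I_c=\{(j,x_j(c)):1\le j\le m\}$, $c\in C$, are distinct and stable.

Let $(j,x)$ be a vertex outside $I_c$, and write $x_i=x_i(c)$. Suppose that $(j,x)$ is non-adjacent to $r$ vertices of $I_c$. Then $x-x_j$ is orthogonal to $r$ of the vectors $x_i$, and hence to $x_j$. Therefore
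$$\|x-x_j\|^2=\|x\|^2-\|x_j\|^2=\Gamma_{jj}-\Gamma_{jj}=0,$$
a contradiction. So $(j,x)$ has at least $m-(r-1)=\sigma-1$ neighbours in $I_c$. $\square$

Fix integers $3\le\sigma\le m$, define $T$ by (11), and let $n,t$ be as in Theorem 3(ii). Put
$$k=\lfloor\log t/\log T\rfloor,\qquad L=\lfloor n/k\rfloor=n^{1-o(1)}.$$
Apply Lemma 5 to the graph of Lemma 6. Each of the stable sets $I$ in Lemma 6 is saturated, because a vertex outside $I$ forms an induced star with $\sigma-1$ of its neighbours in $I$.

The product of $k$ copies of this triple gives a separator with at most $kL\le n$ vertices, at most $kL^\sigma\le n^\sigma$ hyperedges, and threshold $T^k\le t$. It has $\alpha\ge L^{(m-\sigma+1)k}$. Hence
$$\liminf\frac{\log A(n,n^\sigma,t)}{\log n\,\log t}\ge\frac{m-\sigma+1}{\log T}.$$
By (11), $\log T=m/\gamma(\sigma)+O(\log m)$. Letting $m\to\infty$ proves the lower bound of Theorem 3(ii) for integers $\sigma\ge3$.

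# 4 Proofs

**Proof of Lemma 1.** The function $g'$ is non-increasing and supermodular, and $g'(H\setminus X)\le g(H)=0$. Let $I$ be as in the statement. Then $g'(I\setminus X)=g(I)\ge1$. For $v\in V'\setminus I$, choose $H\in\mathcal H$ with $H\setminus I=\{v\}$. Since $H\subseteq I+v$, it avoids $Y$. So $H\setminus X$ belongs to $\mathcal H'$, and $v$ is its only element outside $I\setminus X$. $\square$

**Proof of Lemma 2.** If $g(\emptyset)<1$, no set is saturated. So assume $g(\emptyset)\ge1$ and use induction on $|V|$. The case $V=\emptyset$ is clear. Otherwise choose any $v\in V$ and put
$$d=d(v),\qquad y=\frac{g(\{v\})}{g(\emptyset)},\qquad\theta=(1-y)^s,\qquad W=g(\emptyset)^s(1+\nu)^{|V|-1}(1+\mu)^{|\mathcal H|}.$$
Lemma 1 and the induction hypothesis give three estimates:

- At most $y^sW$ saturated sets contain $v$.
- At most $(1+\mu)^{-d}W$ saturated sets avoid $v$.
- For each $H\ni v$, at most $\theta(1+\mu)^{-d}W$ saturated sets avoid $v$ and contain $H-v$, by (6).

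Every saturated set that avoids $v$ contains one of the $d$ sets $H-v$. Also, $(\theta+\mu)\min\{1,d\theta\}\le\theta+\mu d\theta$, so
$$\frac{\min\{1,d\theta\}}{(1+\mu)^d}\le\frac{\min\{1,d\theta\}}{1+\mu d}\le\frac\theta{\theta+\mu}.\tag{12}$$
The number of saturated sets is therefore at most $\big(y^s+\frac\theta{\theta+\mu}\big)W$. By (7), this is at most $(1+\nu)W$. $\square$

**Proof of Theorem 1.** Put $s=\chi(a,b)$, $\mu=1/((a-1)(b-1))$ and $y_0=a^{-1/s}$. The assumptions give $1/a+1/b\le1$, so $s\ge1$. They also give $y_0\ge1/2$. Consider
$$\Psi(y)=(y^{-s}-1)\big((1-y)^{-s}-1\big),\qquad0<y<1,$$
and note that $\Psi(y_0)=1/\mu$.

Substituting $y=1/(1+e^{-x})$ gives $\Psi(y)=F(x)F(-x)$, where
$$F(x)=(1+e^x)^s-1=se^x\int_0^1(1+\tau e^x)^{s-1}\,d\tau.$$
The integrand is log-convex in $x$, so $F$ is log-convex by Hölder's inequality. Thus $\ln\Psi$ is an even convex function of $x$. Consequently $\Psi$ is symmetric about $1/2$ and non-decreasing on $[1/2,1)$.

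If $\Psi(y)\ge1/\mu$, then $y^s(1-y)^s\le\mu(1-y^s)$, which is the inequality in (7) with $\nu=0$. This applies to all $y\in[y_0,1)$, and to all $y\in(0,1)$ if $a=b$. The same inequality is clear for $y\in\{0,1\}$. For $y\le y_0$ we have $y^s\le1/a$.

So (7) holds with $\nu=1/a$, and with $\nu=0$ if $a=b$. Lemma 2 now gives the theorem. $\square$

**Proof of Theorem 3.** Apply Theorem 1 with $a=b=n^{\sigma/2}$ if $\sigma\le2$, and with $a=n$, $b=n^{\sigma-1}$ if $\sigma>2$. In both cases $a,b\ge2$, so $(a-1)(b-1)\ge n^\sigma/4\ge1$. Also $\chi(a,b)=\gamma(\sigma)\log n$. This proves (i). Part (ii) follows from (i) and Section 3. $\square$

**Proof of Lemma 3.** Suppose that the lemma fails for arbitrarily large $l$. For each such $l$, take a counterexample with the fewest vertices. It has $V\ne\emptyset$ and $g(\emptyset)\ge1$. All asymptotic notation below refers to $l\to\infty$ and is uniform over the vertices and sets involved.

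The definition of $s$ gives $2^s\sim e^{-1/2}l$ and $\mu4^s\sim1/e$. The difference $\ln(1+1/q)-\mu q$ is positive for integers $1\le q<l$ and negative for $q\ge l$. So $\ln q-\mu\binom q2$ is largest at $q=l$, that is,
$$q\,2^{-s}\exp\Big(-\mu\binom q2\Big)\le1\qquad\text{for every positive integer }q.\tag{13}$$

Let $I$ be a uniformly random saturated set, and put
$$\bar g=g/g(\emptyset),\qquad y_v=\bar g(\{v\}),\qquad z_v=(2y_v)^s,\qquad p_v=\Pr(v\in I).$$
By Lemma 1 and minimality, for all $X,Y\subseteq V$,
$$\Pr(X\subseteq I,\ I\cap Y=\emptyset)\le\bar g(X)^se^{-\mu d(Y)}.\tag{14}$$
The inequality is strict if $X\ne\emptyset$ and $\bar g(X)>0$. Since $I$ is saturated, we also have
$$1-p_v\le\sum_{H\ni v}\Pr(H-v\subseteq I).\tag{15}$$

*Step 1: first estimates.* Fix $v$, and put $y=y_v$ and $\theta=(1-y)^s$. As in the proof of Lemma 2, inequalities (14), (6) and (12) give $p_v\le y^s$ and $1-p_v\le\theta/(\theta+\mu)$. If $y=1$, then $p_v=1$, contrary to the strict form of (14). So $y<1$.

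The two inequalities imply $y^s\theta\ge\mu(1-y^s)\ge\mu(1-y)$. Hence
$$(4y(1-y))^{s-1}\ge\mu4^{s-1}\sim\frac1{4e}.$$
Since $s\to\infty$, it follows that $y_v=1/2+o(1)$. In particular, every hyperedge has at least two vertices, and both $y_v^s$ and $(1-y_v)^s$ equal $l^{-1+o(1)}$.

Thus $p_v\le l^{-1+o(1)}$. By (14) we have $1-p_v\le e^{-\mu d(v)}$, and so
$$\mu d(v)\le(1+o(1))p_v.\tag{16}$$
On the other hand, (15), (14) and (6) give $d(v)\ge(1-p_v)(1-y_v)^{-s}$. Together these show that
$$p_v=l^{-1+o(1)},\qquad d(v)=l^{1+o(1)}.\tag{17}$$

*Step 2: asymptotically exact estimates.* Call a hyperedge $H$ *strong at* $v\in H$ if $\bar g(H-v)\ge0.4$. Let $d^*(v)$ be the number of hyperedges that are strong at $v$. Since $0.4^s=O(l^{-1.3})$, the other hyperedges contribute only $o(1)$ to the sum in (15).

If $|H|\ge3$ and $u,v\in H$ are distinct, then
$$\bar g(H-u)+\bar g(H-v)\le\bar g(H-u-v)\le1/2+o(1).$$
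So such a hyperedge is strong at no more than one vertex. Hence every hyperedge is strong at no more than two vertices.

For each $H$ strong at $v$, select one vertex of $H-v$, and let $N(v)$ be the set of selected vertices. With probability $1-o(1)$, the set $I$ contains $H-v$ for some $H$ strong at $v$. It then meets $N(v)$. Therefore
$$\sum_{u\in N(v)}p_u\ge1-o(1).\tag{18}$$

If $u$ was selected from $H-v$, supermodularity for $\{u,v\}$ and $H-v$ gives $\bar g(\{u,v\})\le y_u-0.4\le1/8$. So the probability that $I$ contains $v$ and meets $N(v)$ is at most $d(v)8^{-s}=l^{-2+o(1)}$. By (14) with $Y=N(v)$, every set $X\ni v$ satisfies
$$\Pr(X\subseteq I)\le\bar g(X)^se^{-\mu d(N(v))}+l^{-2+o(1)}.\tag{19}$$

Let $K=\min_v\mu\,d(N(v))$. Taking $X=\{v\}$ in (19) and using (17), we get
$$p_v\le(1+o(1))\,y_v^se^{-\mu d(N(v))}\le(1+o(1))\,y_v^se^{-K}.\tag{20}$$
Next apply (19) to each set $H-v$ with $H$ strong at $v$, using any vertex of that set. Then (15) and (6) give $1-o(1)\le d^*(v)(1-y_v)^se^{-K}$. Since $y_v(1-y_v)\le1/4$, it follows that
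$$\mu d^*(v)\ge(1-o(1))\,e^{K-1}y_v^s\ge(1-o(1))\,e^{2K-1}p_v.\tag{21}$$

For a vertex $v$ attaining $K$, inequalities (18) and (21) yield
$$2K=2\mu\,d(N(v))\ge\sum_{u\in N(v)}\mu d^*(u)\ge(1-o(1))\,e^{2K-1}.$$
On $[0,\infty)$ the function $xe^{1-x}$ attains its maximum $1$ only at $x=1$, and it tends to $0$ at infinity. Hence $K=1/2+o(1)$.

Now (21), the inequality $d^*(v)\le d(v)$, (16) and (20) form a chain whose two ends are both asymptotic to $e^{-1/2}y_v^s\sim z_v/l$. So for every vertex $v$,
$$p_v\sim z_v/l,\qquad d^*(v)\sim d(v)\sim z_vl,\qquad d(N(v))\sim l^2/2.\tag{22}$$

*Step 3: only hyperedges of size two are strong.* Suppose that $H$ is strong at $v$ and that $H-v$ contains distinct vertices $u,w$. Name them so that $p_u\le p_w$. We have $\bar g(\{u,w\})\ge0.4$.

For any hyperedge $H'\ni u$, supermodularity for $(H'-u)+w$ and $\{u,w\}$ gives
$$\bar g((H'-u)+w)\le y_w-0.4\le1/8.$$
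If $w\in I$ and $u\notin I$, then $I$ contains one of these sets. This has probability at most $d(u)8^{-s}=o(p_u)$. So $I$ meets $\{u,w\}$ with probability $(1+o(1))p_u$.

The same inequality shows that no hyperedge strong at $u$ contains $w$. Hence $d(\{u,w\})\ge d^*(u)+d(w)$. By (14) and (22), $I$ meets $\{u,w\}$ with probability at least
$$1-e^{-\mu(d^*(u)+d(w))}\sim p_u+p_w\ge2p_u,$$
a contradiction.

Let $G$ be the graph formed by the hyperedges of size two. Each of them is strong at both ends. So $N(v)$ is the neighbourhood of $v$ in $G$, and $d^*(v)=|N(v)|$. For adjacent $u,v$ we have $y_u+y_v\le1$ by (6), and hence
$$z_uz_v\le1.\tag{23}$$

*Step 4: an almost isolated near-clique.* By (18) and (22), the degrees in $G$ of the vertices of $N(v)$ sum to at least $(1-o(1))l^2$. By (22), at most $(1/2+o(1))l^2$ edges meet $N(v)$. So $(1/2+o(1))l^2$ edges of $G$ lie inside $N(v)$, and $o(l^2)$ edges leave it.

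In particular $|N(v)|\ge(1-o(1))l$, so $z_v\ge1-o(1)$ for every $v$. With (22) and (23), this gives
$$z_v\sim1,\qquad p_v\sim1/l,\qquad|N(v)|\sim d(v)\sim l.\tag{24}$$
It follows that each $N(v)$ contains only $o(l^2)$ non-adjacent pairs.

Fix a vertex $v_0$ and put $R=N(v_0)$. For any vertex $u$, a pair with one end in $R\cap N(u)$ and the other in $R\setminus N(u)$ is either a non-adjacent pair in $R$ or an edge leaving $N(u)$. Therefore
$$|R\cap N(u)|\cdot|R\setminus N(u)|=o(l^2).$$
Let $Q=\{u\in V:|R\cap N(u)|\ge l/2\}$. Each vertex in $Q$ has $(1-o(1))l$ neighbours in $R$, and each vertex outside $Q$ has $o(l)$.

Counting non-adjacent pairs in $R$ gives $|R\setminus Q|=o(l)$. Counting edges leaving $R$ gives $|Q\setminus R|=o(l)$. Thus $q=|Q|\sim l$, each vertex in $Q$ has $(1-o(1))l$ neighbours in $Q$, and each vertex outside $Q$ has $o(l)$ neighbours in $Q$.

*Step 5: the defects of $Q$.* For $u\in Q$, let $m_u$ be the number of its non-neighbours in $Q-u$, and let $b_u$ be the number of its neighbours outside $Q$. Both are $o(l)$. Put $m=\frac12\sum_{u\in Q}m_u$ and $b=\sum_{u\in Q}b_u$. Let $h$ be the number of hyperedges of size at least three that meet $Q$. By (24), $h=o(l^2)$. So
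$$\Delta:=m+b+h=o(l^2),\qquad d(Q)=\binom q2-m+b+h.$$
The error terms below that involve $\Delta$ are zero when $\Delta=0$.

For $u\in Q$, let $r_u$ be the number of hyperedges that meet $Q$ but not $N(u)$. At most $m_u^2$ of them are edges of $G$ inside $Q$. Each of the other $b+h$ hyperedges meeting $Q$ contains some $x\in Q$, and so it is counted in $r_u$ for at most $m_x+1=o(l)$ vertices $u$. Hence
$$r_u=o(l^2),\qquad\sum_{u\in Q}r_u=o(l\Delta).$$

Each neighbour of $u$ outside $Q$ has at least $l/2$ neighbours outside $Q\cup N(u)$. The corresponding edges are distinct, meet $N(u)$ and avoid $Q$. Therefore
$$d(N(u))\ge\binom q2+\xi_u,\qquad\text{where }\ \xi_u=-m+b+h-r_u+\tfrac12lb_u.$$
Put $\eta_u=m_u/q+\mu\xi_u$. The estimates above give
$$\eta_u=o(1),\qquad\sum_{u\in Q}|\eta_u|=O(\Delta/l),\qquad\sum_{u\in Q}\eta_u=\frac{m+\frac32b+h+o(\Delta)}l.\tag{25}$$

If $u\in I$, then $I$ avoids $N(u)$. The strict form of (14), together with (13), now gives
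$$(q-m_u)p_u<(1-m_u/q)\,z_ue^{-\mu\xi_u}\le z_ue^{-\eta_u}=z_u-\eta_u+o(|\eta_u|).\tag{26}$$

We shall sum (15) over $v\in Q$. First consider a hyperedge $H=\{v_1,\dots,v_j\}$ with $j\ge3$. Supermodularity gives
$$\bar g(H-v_i)\le\bar g(\{v_1,\dots,v_{i-1}\})-\bar g(\{v_1,\dots,v_i\}),$$
and so $\sum_i\bar g(H-v_i)\le1$. By Step 3 and (14), the total contribution of $H$ is at most $\sum_i\bar g(H-v_i)^s\le0.4^{s-1}=o(1/l)$. Each edge of $G$ leaving $Q$ contributes $(1+o(1))/l$, by (24). Using (25) and (26), we obtain
$$q\le\sum_{u\in Q}(q-m_u)p_u+\frac{b+o(\Delta)}l<\sum_{u\in Q}z_u-\frac{m+\frac12b+h+o(\Delta)}l\le\sum_{u\in Q}z_u.\tag{27}$$

Let $z=\max_{u\in Q}z_u$. By (27) and (24), $1<z\le2$. A vertex attaining this maximum has at least $2q/3$ neighbours in $Q$. By (23), each such neighbour $u$ has $z_u\le1/z$. Hence
$$\sum_{u\in Q}z_u\le q\Big(\frac z3+\frac2{3z}\Big)\le q,$$
which contradicts (27). $\square$

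**Proof of Theorem 2.** With $s$ and $\mu$ as in Lemma 3,
$$\alpha\le t^se^{\mu\beta}\le\Big(2^s\exp\Big(\mu\binom l2\Big)\Big)^k=l^k.$$
The case of equality was given in Section 3.1. $\square$

# 5 Polymatroid inequalities in an integral box

Let $\mathcal C=\{x\in\mathbb Z^n:0\le x\le c\}$, where $c\in\mathbb Z_+^n$. Let $f:\mathcal C\to\mathbb Z_+$ be non-decreasing with $f(0)=0$, and submodular with respect to the coordinatewise maximum $\vee$ and minimum $\wedge$. Let $\mathcal H\subseteq\mathcal C$ be a set of $\beta$ points on which $f\ge t$. Among the maximal points of $\mathcal C$ that dominate no point of $\mathcal H$, let $\alpha$ count those with $f<t$. Theorem 5 of [4] gives $\alpha\le t^{\chi(2n,2n\beta)}$ for $\beta\ge2$.

**Theorem 4** *In this setting Theorem 1 holds with $n$ replaced by $c_1+\dots+c_n$. In particular, (4) and (5) hold for boxes of any dimension and any side lengths.*

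**Proof.** It suffices to prove Lemma 2 with $\sum_ic_i$ in place of $|V|$. The function $g=\max\{t-f,0\}$ is non-increasing and supermodular, as in Section 1.3. Let $u_i$ be the $i$-th unit vector. Call $x$ saturated if $g(x)\ge1$ and every point $x+u_i\in\mathcal C$ dominates a point of $\mathcal H$. These are the points counted by $\alpha$.

In place of Lemma 1, associate with a sub-box $[x',x'']$ the restriction of $g$ and the set $\{h\vee x':h\in\mathcal H,\ h\le x''\}$. A saturated point that lies in the sub-box is also saturated there.

For the induction step, choose $i$ with $c_i\ge1$. Put $y=g(u_i)/g(0)$, and let $d$ be the number of $h\in\mathcal H$ with $h_i\ge1$.

The saturated points with $x_i\ge1$ lie in $[u_i,c]$, where $g$ takes the value $yg(0)$ at the least point. Those with $x_i=0$ lie in $[0,c-c_iu_i]$. Each of the latter also lies in one of the at most $d$ sub-boxes $[h-u_i,c-c_iu_i]$ with $h\in\mathcal H$ and $h_i=1$. For such $h$, supermodularity gives $g(h-u_i)\le(1-y)g(0)$. Every sub-box with $x_i=0$ retains at most $\beta-d$ points of $\mathcal H$.

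We thus obtain the same three estimates as in the proof of Lemma 2, and (12) and (7) complete the induction. $\square$

## References

[1] V. E. Alekseev, An upper bound for the number of maximal independent sets in a graph, *Discrete Mathematics and Applications* **17** (2007) 355–359.

[2] E. Balas and C. S. Yu, On graphs with polynomially solvable maximum-weight clique problem, *Networks* **19** (1989) 247–253.

[3] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946) 331–332.

[4] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, An inequality for polymatroid functions and its applications, *Discrete Applied Mathematics* **131** (2003) 255–281.

[5] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Matroid intersections, polymatroid inequalities, and related problems, in *MFCS 2002*, Lecture Notes in Computer Science **2420** (2002) 143–154.

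[6] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Extending the Balas–Yu bounds on the number of maximal independent sets in graphs to hypergraphs and lattices, *Mathematical Programming* **98** (2003) 355–368.

[7] F. V. Fomin, F. Grandoni and D. Kratsch, A measure & conquer approach for the analysis of exact algorithms, *Journal of the ACM* **56** (2009), Article 25.

[8] W. T. Gowers and B. Janzer, Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques, arXiv:2003.02754.

[9] N. Harvey and J. Vondrák, An algorithmic proof of the Lovász local lemma via resampling oracles, arXiv:1504.02044.

[10] K. He, Q. Li, X. Sun and J. Zhang, Quantum Lovász local lemma: Shearer's bound is tight, arXiv:1804.07055.

[11] J. W. Moon and L. Moser, On cliques in graphs, *Israel Journal of Mathematics* **3** (1965) 23–28.

[12] A. D. Scott and A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *Journal of Statistical Physics* **118** (2005) 1151–1261.

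[13] J. B. Shearer, On a problem of Spencer, *Combinatorica* **5** (1985) 241–245.

[14] D. R. Wood, On the number of maximal independent sets in a graph, *Discrete Mathematics and Theoretical Computer Science* **13**(3) (2011) 17–20.
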